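\documentclass[letterpaper, 11pt]{article}

\usepackage{amsthm,amssymb,amsmath}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}

\title{Optimal Batch Sizes for Fast Johnson-Lindenstrauss Embeddings with a Gaussian Stage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bamberger and Krahmer embed $p=\exp(\Theta(N^{1-\delta}))$ points of $\R^N$ into optimal dimension by a subsampled Hadamard transform followed by a dense random matrix. This costs $\cO(N\log N)$ operations per point if a batch of $N^{d(\delta)}$ points is processed at once. We ask how small the batch can be, for fixed distortion and exact evaluation in real arithmetic.

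For a Gaussian dense stage, we express the optimal running time for every polynomial batch size through the exponents $\omega(\cdot,\cdot,\cdot)$ of rectangular matrix multiplication, up to a factor $N^{o(1)}$. The lower bound holds even for programs designed for the one matrix that was drawn, with unlimited preprocessing. For $0<\delta<\frac12$, the critical batch exponent is the solution $d$ of $\omega(1-\delta,1-\delta,d)=1+d$. By recent bounds on these exponents, it equals $1-2\delta$ for $\frac13\le\delta<\frac12$. In that range we obtain the same threshold for random signs.

The lower bound extends to every arrangement of independent centered Gaussian entries after one randomized Hadamard transform, provided the map embeds into $\ell_1$, or into $\ell_2$ with optimal dimension and failure probability polynomially small in $p$.
\end{abstract}

\section{Introduction}
\subsection{Simultaneous Johnson-Lindenstrauss Embeddings}

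Random linear maps can shorten the vectors of a data set while almost preserving its geometry \cite{jl}. Whether this saves time depends on the cost of applying the map. We use the following notion.

\begin{definition}[Johnson-Lindenstrauss Embedding]
A random matrix $A\in\R^{m\times N}$ is a $(p,\epsilon,\eta)$-JLE into $\ell_2$ if every set $E$ of at most $p$ Euclidean unit vectors satisfies
\[
\PP\big(\,|\|Ax\|_2^2-1|\le\epsilon\text{ for all }x\in E\,\big)\ge1-\eta .
\]
It is a $(p,\epsilon,\eta)$-JLE into $\ell_1$ if this holds with $\|Ax\|_1$ in place of $\|Ax\|_2^2$.
\end{definition}

For fixed $\epsilon$ and $\eta$, the optimal dimension is of order $\log p$ as long as this is below $N$ \cite{ln}. The fast transforms of Ailon and Chazelle \cite{ac} and of Ailon and Liberty \cite{al} reach it in time $\cO(N\log N)$, but their guarantees stop before $\log p=\sqrt N$.

Bamberger and Krahmer \cite{bk} pass this limit by transforming many points together. They analyze a map suggested by Nelson,
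\begin{equation}\label{eq:A}
A=GRHD_\xi ,
\end{equation}
in which a subsampled randomized Hadamard transform $RHD_\xi$ is followed by a small dense matrix $G$. The entries of $G$ are random signs for embeddings into $\ell_2$ and Gaussian for embeddings into $\ell_1$. Gaussian entries also work for $\ell_2$. They prove that for $\log p=\cO(N^{1-\delta})$, any $p'\ge N^{d(\delta)}$ points can be mapped in time $\cO(p'N\log m)$. Their exponent $d(\delta)$ comes from fast matrix multiplication. For instance, they obtain $d(\frac14)<1$ and $d(\frac1{10})=13.5$.

There is reason to hope for much smaller batches. A matrix multiplication algorithm has to work for all pairs of matrices. Here $G$ is drawn once, before any data arrive, and only a typical $G$ has to be handled. One could search offline for a factorization of $A$, or for a circuit that mixes the points of a batch in a way suited to this particular matrix. One could also move the random entries to other positions, as in \cite{ac}.

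\subsection{Contributions of this Work}

We show that with Gaussian entries, tailoring the program to $A$ gains at most a factor $N^{o(1)}$. Almost surely, a program that applies the drawn matrix exactly to $p'$ points needs at least half as many operations as the tensor rank of the corresponding matrix product. This matches the algorithm of \cite{bk} for every polynomial batch size and identifies the best possible exponent $d^*(\delta)$. In particular, every further improvement of $d(\delta)$ for the Gaussian map is a new bound for general matrix multiplication.

The bound remains true for discrete entries that carry enough random bits. It also holds for all maps $PHD_\xi$ in which $P$ has independent centered Gaussian entries with an arbitrary, possibly random, pattern of variances. For embeddings into $\ell_1$ this needs no restriction on the number of rows. For $\ell_2$ we assume nearly optimal dimension and failure probability $p^{-c}$.

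For random signs our answer is complete only for $\delta\ge\frac13$. For smaller $\delta$ we prove the lower bound $1-2\delta$ on the batch exponent, and we show that beating $d^*(\delta)$ would give the same speedup for every matrix of zeros and ones.

\subsection{Outline}

Section~\ref{sec:background} collects earlier results and fixes the model of computation. The main theorems are stated in Section~\ref{sec:main}. Section~\ref{sec:rank} proves the rank bound and derives the batch size, and Section~\ref{sec:patterns} treats arbitrary patterns. Section~\ref{sec:further} considers programs that only imitate the distribution of the output, and returns to random signs. Section~\ref{sec:discussion} describes what remains open.

\section{Background and Previous Work}\label{sec:background}

\subsection{Notation and Basic Terms}\label{sec:notation}

The dimension $N$ is a power of two and tends to infinity. We fix $\epsilon\in(0,\frac12]$, $\delta\in(0,1)$ and $d\ge0$, and set
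\[
\mu=1-\delta,\qquad \log p\asymp N^{\mu},\qquad p'=\lceil N^d\rceil .
\]
Implied constants may depend on the fixed parameters.

We index coordinates by $\mathbb F_2^{\log_2N}$. The Hadamard matrix is $H_{uv}=N^{-1/2}(-1)^{\langle u,v\rangle}$, so $H^2=I$. The matrix $D_\xi$ is diagonal with independent uniform signs $\xi$. In \eqref{eq:A}, $R\in\R^{n\times N}$ samples $n$ coordinates uniformly with replacement and multiplies them by $\sqrt{N/n}$, and $G\in\R^{m\times n}$ has independent entries. The three sources of randomness are independent, and
\[
m\asymp\log p,\qquad n\asymp m(\log N)^4 .
\]
The normalization of $G$ plays no role in the bounds on running time.

A real random variable is \emph{$\beta$-random} if it takes no value with probability greater than $2^{-\beta}$. A uniform sign is $1$-random. A variable without atoms is $\beta$-random for every $\beta$.

\subsection{Fast Embeddings and Known Lower Bounds}

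The transform of \cite{ac} is $PHD_\xi$, where $P$ has Gaussian entries in independently chosen positions. Fandina, H{\o}gsgaard and Larsen \cite{fhl1} determined the density that such a pattern needs in $\ell_2$. They also proved a time bound $\Omega(m\log m)$ for one vector and a large class of embedding algorithms \cite{fhl2}. Fast embeddings of other forms include the Kac walk construction of Jain et al.\ \cite{kac} and the circulant construction of Dirksen, Mendelson and Stollenwerk \cite{dms}.

It is classical that a generic $a\times b$ matrix needs $\Omega(ab)$ operations on one vector, even after preprocessing \cite{winograd,bcs}. Counting circuits gives a similar bound for sign matrices, with a logarithmic loss. These arguments count the parameters of the matrix, so their bounds do not grow with the batch. They account for the exponent $1-2\delta$ below. Apart from them and the cost of reading the data, we know of no earlier lower bound for the problem of \cite{bk} with unrestricted coefficients.

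Our proof uses two established ideas. Differentiating a computation to extract a bilinear algorithm goes back to Strassen \cite{strassen}, and B\"urgisser, Karpinski and Lickteig \cite{bkl} used derivations to show that several problems of linear algebra are as hard as matrix multiplication. Degree bounds for the variety of easy instances go back to Heintz and Sieveking \cite{hsiev}.

\subsection{Rectangular Matrix Multiplication}

For $Z\in\CC^{a\times b}$, the map $Y\mapsto ZY$ on $\CC^{b\times c}$ has the matrix $Z\otimes I_c$. The \emph{tensor rank} $\rho(a,b,c)$ is the least number of complex rank-one matrices whose span contains $Z\otimes I_c$ for all $Z$. We write
\[
\omega(x,y,z)=\lim_{k\to\infty}\log_k\rho(\lceil k^x\rceil,\lceil k^y\rceil,\lceil k^z\rceil),\qquad f(s)=\omega(1,1,s),\qquad \omega=f(1).
\]
The following facts are standard \cite{lr,bcs}. The function $f$ is continuous, convex and nondecreasing on $[0,\infty)$, and $f(0)=2$. The difference $f(s)-s$ is nonincreasing and tends to $1$. If $k=N^{\mu+o(1)}$, then
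\begin{equation}\label{eq:rho}
\rho(k,k,p')=N^{\mu f(d/\mu)+o(1)},
\end{equation}
and a real product of this shape can be computed with $N^{\mu f(d/\mu)+o(1)}$ arithmetic operations.

Building on OpenAI's bound $\omega\le\frac94$ \cite{openai}, Uzna\'nski \cite{uzn} and Amanov, van den Berg and Zuiddam \cite{abz} proved (see also \cite{li})
\begin{equation}\label{eq:new}
f(s)=2\quad(s\le\tfrac12),\qquad f(s)\le1+s+\frac1{4s}\quad(s\ge\tfrac12).
\end{equation}
Thus the dual exponent $\alpha=\max\{s:f(s)=2\}$ is at least $\frac12$. According to \cite{thin}, Vassilevska Williams has derived the matching bound $\alpha\le\frac12$ from a lower bound argument of OpenAI. We have not checked that proof. We use $\alpha=\frac12$ only as an explicit hypothesis in Corollary~\ref{cor:batch}(iii).

\subsection{The Model of Computation}

A \emph{program} is a tree with finite paths that receives $X\in\R^{N\times p'}$. A \emph{computation step} applies a real analytic function, defined on an open subset of $\R^2$, to two values. These may be entries of $X$, earlier results or real constants. This includes $+,-,\times,/$, roots and exponentials. A \emph{branching step} selects one of countably many continuations by any measurable test, and is free. Each leaf names the values that form the output.

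\begin{definition}
For a fixed matrix $A$ with $N$ columns, let $L(A,p')$ be the least $t$ such that some program outputs $AX$ within $t$ computation steps for all $X$ in a set of positive Lebesgue measure. Including the cost of reading the data, we put $T(A,p')=p'N+L(A,p')$.
\end{definition}

The program may depend on $A$ in any way, so preprocessing and tables are free. Our upper bounds do not use this freedom. They are attained by ordinary arithmetic algorithms that are correct for all $X$.

\section{Main Result}\label{sec:main}

The optimal cost per point is described by the exponent
\[
\tau(\delta,d)=\max\{1,\ \mu f(d/\mu)-d\}.
\]

\begin{thm}\label{thm:time}
Let $A=GRHD_\xi$, with parameters as in Section~\ref{sec:notation}. Each of the following holds with probability $1-o(1)$.
\begin{itemize}
\item[(a)] If $G$ is Gaussian, or more generally has entries without atoms, then
\[
T(A,p')=p'N^{\tau(\delta,d)+o(1)}.
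\]
\item[(b)] If the entries of $G$ are $N^\gamma$-random for a fixed $\gamma\ge0$, then
\[
T(A,p')\ge N^{\min\{\mu f(d/\mu),\ 2\mu+\gamma\}-o(1)} .
\]
In particular, the conclusion of (a) holds if $\gamma\ge d$. It also holds for random signs if $\delta\ge\frac13$ or $d\le\frac\mu2$.
\end{itemize}
\end{thm}

The upper bound in (a) is the algorithm of \cite{bk}, and the lower bound is new. Together they locate the smallest batch for which the map is fast.

\begin{cor}\label{cor:batch}
For $0<\delta<\frac12$, the equation $\mu f(d/\mu)=1+d$ has a unique solution $d^*(\delta)>0$. If $d>d^*(\delta)$, then $T(A,p')=\cO(p'N\log m)$ for every $G$. If $d<d^*(\delta)$ and $G$ is Gaussian, there is $\kappa>0$ such that $T(A,p')\ge p'N^{1+\kappa}$ with probability $1-o(1)$. For random signs this lower bound holds if $d<1-2\delta$. Moreover:
\begin{itemize}
\item[(i)] If $\delta\ge\frac13$, then $d^*(\delta)=1-2\delta$.
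\item[(ii)] If $\delta<\frac13$, then $1-2\delta\le d^*(\delta)\le\frac{(1-\delta)^2}{4\delta}$. The upper bound is an equality if and only if \eqref{eq:new} is tight at $s=\frac{1-\delta}{4\delta}$.
\item[(iii)] Suppose $\alpha=\frac12$, so that $\omega>2$. Then $d^*(\delta)>1-2\delta$ for all $\delta<\frac13$, and $d^*(\delta)>1$ for all $\delta<1-\frac2\omega$.
\end{itemize}
\end{cor}

Under the hypothesis of (iii), parameter counting gives the true threshold exactly up to $\log p=N^{2/3}$. For small $\delta$, even a batch of $N$ points is then too small, although it has more entries than the whole matrix $A$. Table~\ref{tab} lists values that do not need this hypothesis.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c|c|c}
$\delta$ & $1/3$ & $1/4$ & $1/5$ & $1/6$ & $1/10$\\ \hline
exponent given in \cite{bk} & -- & $0.99\ldots$ & $2.4$ & $3.33\ldots$ & $13.5$\\
their algorithm with \eqref{eq:new} & $1/3$ & $0.5625$ & $0.8$ & $1.04\ldots$ & $2.025$\\
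lower bound $1-2\delta$ & $1/3$ & $0.5$ & $0.6$ & $0.66\ldots$ & $0.8$
\end{tabular}
\caption{Bounds on the batch exponent, for Gaussian entries and for signs}\label{tab}
\end{table}

The next theorem shows that rearranging the Gaussian entries does not help. It concerns maps
\begin{equation}\label{eq:class}
A=PHD_\xi\in\R^{m\times N},\qquad P_{ij}=\sigma_{ij}g_{ij},
\end{equation}
where the $g_{ij}$ are independent standard Gaussians, independent of $(\sigma,\xi)$. The weights $\sigma_{ij}\ge0$ may have any joint distribution, and $m$ is now arbitrary. This class contains the transform of \cite{ac} and the Gaussian version of \eqref{eq:A}.

\begin{thm}\label{thm:class}
Fix $c>0$. Let $A$ have the form \eqref{eq:class} and satisfy one of the following.
\begin{itemize}
\item[(a)] $A$ is a $(p,\epsilon,\eta)$-JLE into $\ell_1$.
\item[(b)] $A$ is a $(p,\epsilon,\eta)$-JLE into $\ell_2$, where $m\le N^{\mu+o(1)}$ and $\eta=p^{-c}$.
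\end{itemize}
Then $T(A,p')\ge p'N^{\tau(\delta,d)-o(1)}$ with probability at least $1-\sqrt\eta$. For both norms, this exponent is attained with $m\asymp\log p$ and $\eta=p^{-c}$ by \eqref{eq:A} with Gaussian $G$ and a suitable fixed $R$.
\end{thm}

\section{A Rank Bound -- Proof of Theorem \ref{thm:time}}\label{sec:rank}

Both theorems rest on the following statement, which is not asymptotic.

\begin{thm}\label{thm:rank}
Let $U\in\R^{N\times N}$ be fixed and invertible, and let $P\in\R^{m\times N}$ have independent entries. Let $S$ consist of $b$ positions in each of $a\le N$ rows of $P$. The positions may differ from row to row.
\begin{itemize}
\item[(a)] If the entries in $S$ have no atoms, then $L(PU,p')\ge\frac12\rho(a,b,p')$ almost surely.
\item[(b)] If they are $\beta$-random, then $\PP(T(PU,p')\le t)\le2^{-\beta ab/4}$ for every integer $t\ge3$ with
\[
2t\log_2(2ab)<\rho(a,b,p')\qquad\text{and}\qquad 40\,t\log_2t\le\beta ab .
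\]
\end{itemize}
\end{thm}

The idea is that there are only finitely many ways to wire $t$ gates. If random matrices had small circuits, one wiring would serve a family of matrices of large dimension. Changing one coefficient of a circuit changes the computed map by rank one. Moving inside the family therefore produces a short list of rank-one matrices, as in the definition of $\rho$.

\subsection{Reduction to Linear Circuits}

A \emph{linear circuit} is a sequence of gates $\lambda u+\lambda'u'$, where $\lambda,\lambda'$ are constants and each of $u,u'$ is an input, an earlier gate or zero. Each output is an input, a gate or zero. The \emph{wiring} is the circuit without its constants.

\begin{lem}\label{lem:linear}
$L(A,p')$ is the least number of gates of a real linear circuit for $X\mapsto AX$.
\end{lem}

\begin{proof}
A linear circuit is a program. Conversely, a program has countably many paths. Hence one path with at most $L(A,p')$ computation steps is followed, with correct output, on a set of positive measure. Let $X_0$ be a density point in this set. All values along the path are analytic in a ball around $X_0$. The output equals $AX$ on a subset of positive measure of the ball, and so on the whole ball. Replace each value by its differential at $X_0$. By the chain rule every step becomes a gate, and the output is the linear map $X\mapsto AX$.
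\end{proof}

Fix a wiring with $t\ge1$ gates, and let $M(c)$ be the matrix that it computes with constants $c\in\CC^{2t}$. An entry of $M(c)$ is a sum, over paths from an input to an output, of the products of the constants along the path. It is thus a polynomial of degree at most $t$. A path through an edge $e$ splits into a part before $e$ and a part after $e$, which can be chosen independently. Consequently,
\begin{equation}\label{eq:rankone}
\operatorname{rank}\frac{\partial M}{\partial c_e}(c)\le1\qquad\text{for all $e$ and $c$.}
\end{equation}

\subsection{The Matrices Served by One Wiring}

The degree of a closed algebraic set $\cV\subseteq\CC^k$ is the sum of the degrees of its irreducible components. We need two facts.
\begin{itemize}
\item[(D1)] A subset of $\cV$ cut out by any number of polynomials of degree at most $t$ has degree at most $t^{\dim\cV}\deg\cV$ \cite[Proposition 2.3]{hschnorr}.
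\item[(D2)] The closure of the image of $\cV$ under a linear map has degree at most $\deg\cV$ \cite[Lemma 2]{heintz}.
\end{itemize}

Deleting rows cannot increase $L$, so we keep only the $a$ rows that meet $S$. We condition on the entries outside $S$ and write $P=P_0+z$. Here $P_0$ is fixed and $z$ lies in the space $\CC^S$ of $a\times N$ matrices supported on $S$. For the fixed wiring, put
\[
\Gamma=\{(c,z)\in\CC^{2t}\times\CC^S:\ M(c)=((P_0+z)U)\otimes I_{p'}\},
\]
and let $\cV$ be the Zariski closure of the projection of $\Gamma$ to $\CC^S$.

\begin{lem}\label{lem:variety}
We have $\deg\cV\le t^{4t}$. If $\dim\cV=ab$, then $\rho(a,b,p')\le2t$. If $\dim\cV\ge ab/2$, then $\rho(a,b,p')\le2t\log_2(2ab)$.
\end{lem}

\begin{proof}
\emph{Degree.} On $\Gamma$ one recovers $z$ from one block of $M(c)$ by an affine map. So $\Gamma$ lies in the graph of a polynomial map $c\mapsto z$ of degree at most $t$. This graph is irreducible of dimension $2t$. Its intersection with a general affine subspace of codimension $2t$ is given by $2t$ equations of degree at most $t$ in $c$, so its degree is at most $t^{2t}$. Now (D1) gives $\deg\Gamma\le t^{4t}$, and (D2) gives the same bound for $\cV$.

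\emph{Tangent space.} Some irreducible component of $\Gamma$ maps dominantly to a component of $\cV$ of dimension $\dim\cV$. By generic smoothness \cite[Lemma III.10.5]{hartshorne}, its tangent space at a general point $(c,z)$ projects onto a subspace $W\subseteq\CC^S$ of that dimension. Differentiating the equations of $\Gamma$ shows that each $w\in W$ satisfies
\[
(wU)\otimes I_{p'}=\sum_{e=1}^{2t}\dot c_e\,\frac{\partial M}{\partial c_e}(c)\qquad\text{for some }\dot c\in\CC^{2t}.
\]

Let $F\in\CC^{N\times b}$ be the Vandermonde matrix $F_{jl}=j^{l-1}$. Any $b$ of its rows are independent, so $w\mapsto wF$ is an isomorphism from $\CC^S$ to $\CC^{a\times b}$. Multiply the last display on the right by $(U^{-1}F)\otimes I_{p'}$ and use \eqref{eq:rankone}. We find that $W'=WF$ has dimension $\dim\cV$ and that
\begin{equation}\label{eq:span}
W'\otimes I_{p'}\text{ lies in the span of $2t$ matrices of rank at most one.}
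\end{equation}
If $\dim\cV=ab$, then $W'=\CC^{a\times b}$ and hence $\rho(a,b,p')\le2t$.

\emph{Covering.} Suppose that $\dim W'\ge ab/2$. For signed permutation matrices $g$ and $h$, the copy $gW'h$ also satisfies \eqref{eq:span}. Write $\Pi$ for orthogonal projections in $\CC^{a\times b}$. The average of $\Pi_{gW'h}$ over $g,h$ is $\frac{\dim W'}{ab}I$, because the signs cancel its off-diagonal entries and the permutations make its diagonal constant.

Hence for every subspace $K$ there is a copy with $\operatorname{tr}(\Pi_K\Pi_{gW'h})\ge\frac12\dim K$. The product $\Pi_K\Pi_{gW'h}$ is a contraction, so its rank is at least its trace. Taking for $K$ the orthogonal complement of the copies chosen so far, we can at least halve the codimension of their sum with each new copy. Thus $\lfloor\log_2(2ab)\rfloor$ copies span $\CC^{a\times b}$, which proves the last claim.
\end{proof}

\subsection{Random Entries}

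The next lemma is a version of the Schwartz-Zippel bound for higher codimension.

\begin{lem}\label{lem:prob}
Let $z\in\R^k$ have independent $\beta$-random coordinates. Let $\cV\subseteq\CC^k$ be a closed algebraic set of dimension at most $r$, where $0\le r\le k$ is an integer. Then $\PP(z\in\cV)\le2^{-\beta(k-r)}\deg\cV$.
\end{lem}

\begin{proof}
We use induction on $k$. The case $r=k$ is trivial, and we may assume that $\cV$ is irreducible. If the first coordinate is constant on $\cV$, then $z_1$ takes that value with probability at most $2^{-\beta}$, and we apply the statement for $(k-1,r)$ to the other coordinates. Otherwise, fixing $z_1$ leaves a slice of dimension at most $r-1$, whose degree is at most $\deg\cV$ by (D1). We apply the statement for $(k-1,r-1)$ to this slice.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
If $L(PU,p')\le t$ with $t\ge1$, then Lemma~\ref{lem:linear} shows that $z\in\cV$ for one of the finitely many wirings with $t$ gates. Here we add unused gates if necessary.

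(a) If $2t<\rho(a,b,p')$, each of these sets has dimension less than $ab$ by Lemma~\ref{lem:variety}. Letting $\beta\to\infty$ in Lemma~\ref{lem:prob} shows that each has probability zero. The event $L(PU,p')=0$ also has probability zero, since only finitely many matrices need no gate.

(b) We may assume $p'N\le t$, since otherwise the event is empty. There are then at most $t$ inputs and at most $t$ outputs, so there are at most $(2t+1)^{3t}\le t^{6t}$ wirings. Each $\cV$ has dimension less than $ab/2$ and degree at most $t^{4t}$. By Lemma~\ref{lem:prob}, the probability is at most $t^{10t}2^{-\beta ab/2}\le2^{-\beta ab/4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:time}]
Call $R$ \emph{regular} if at least $m$ coordinates are sampled exactly once. The expected number of samples that coincide with another sample is at most $n^2/N$. Since $n\ge2m$ for large $N$, Markov's inequality shows that $R$ is regular with probability at least $1-2n/N=1-o(1)$.

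Condition on $\xi$ and on a regular $R$. The entries of $P=GR$ depend on disjoint sets of entries of $G$, so they are independent. Moreover, $m$ columns of $P$ are nonzero multiples of columns of $G$. Thus Theorem~\ref{thm:rank} applies with $U=HD_\xi$ and $a=b=m$.

Its first part, \eqref{eq:rho} and $T\ge p'N$ give the lower bound in (a). For (b), fix a small $\kappa>0$ and take
\[
t=\big\lfloor N^{\min\{\mu f(d/\mu),\,2\mu+\gamma\}-\kappa}\big\rfloor .
\]
For large $N$ this satisfies both conditions of Theorem~\ref{thm:rank}(b), so $T(A,p')\le t$ has conditional probability at most $2^{-m^2/4}$.

For the upper bound we follow \cite{bk}. Apply $RHD_\xi$ to each point and split $G$ into $\cO((\log N)^4)$ square blocks. For every $G$ this gives
\begin{equation}\label{eq:upper}
T(A,p')\le\cO(p'N\log N)+N^{\mu f(d/\mu)+o(1)} .
\end{equation}

It remains to check the special cases in (b). If $\gamma\ge d$, then $\mu f(d/\mu)\le2\mu+d\le2\mu+\gamma$. If $d\le\mu/2$, then $\mu f(d/\mu)=2\mu$ by \eqref{eq:new}. In both cases the lower bounds match \eqref{eq:upper}. If $d>\mu/2$ and $\delta\ge\frac13$, then $\mu f(d/\mu)-d\le\mu(f(\frac12)-\frac12)=\frac32\mu\le1$. Hence $\tau=1$, and the bound $T\ge p'N$ suffices.
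\end{proof}

\subsection{The Exponent $d^*(\delta)$ -- Proof of Corollary \ref{cor:batch}}

The function $\psi(d)=\mu f(d/\mu)-d$ is continuous, convex and nonincreasing. It starts at $2\mu>1$ and tends to $\mu<1$. If such a function is constant on an interval, it stays constant afterwards. So $\psi$ takes the value $1$ at exactly one point $d^*$. The statements on running time follow from Theorem~\ref{thm:time}, from \eqref{eq:upper} and from $\log m\asymp\log N$.

Put $s_0=(1-2\delta)/\mu$. Then
\[
\psi(1-2\delta)=1+\mu\,(f(s_0)-2).
\]
Hence $d^*\ge1-2\delta$, with equality exactly when $s_0\le\alpha$. Since $s_0\le\frac12$ is equivalent to $\delta\ge\frac13$, this proves (i), the lower bound in (ii) and the first claim in (iii).

For $\delta<\frac13$ put $s_1=\mu/(4\delta)>\frac12$. By \eqref{eq:new}, $\psi(\mu s_1)\le\mu(1+\delta/\mu)=1$, with equality exactly when \eqref{eq:new} is tight at $s_1$. This completes (ii). Finally, if $\delta<1-2/\omega$, then $\psi(1)\ge\mu\omega-1>1$, so $d^*>1$. \qed

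\section{Arbitrary Patterns -- Proof of Theorem \ref{thm:class}}\label{sec:patterns}

We show that with probability at least $1-\sqrt\eta$, the matrix $\sigma$ has $k$ rows with $k$ positive entries each, for some $k=N^{\mu-o(1)}$. Conditioning on $(\sigma,\xi)$ and applying Theorem~\ref{thm:rank}(a) and \eqref{eq:rho} then gives the lower bound.

\subsection{The Test Set}

As in \cite{blasiok} and \cite[Section 6]{bk}, we use vectors supported on a subspace of $\mathbb F_2^{\log_2N}$. As in \cite{bk}, we cancel $D_\xi$ by including all sign patterns.

Let $s$ be the largest power of two with $2^s(5^s+s)\le p$, so that $s\asymp\log p$. Fix a subspace $V$ with $s$ elements. Let the columns of $B\in\R^{N\times s}$ be the normalized indicator vectors of the $s$ cosets of $V^\perp$. They are orthonormal with disjoint supports, and every column of $HB$ is supported on $V$.

Let $\mathcal N\subseteq S^{s-1}$ consist of a $\frac12$-net with at most $5^s$ points and the basis vectors $e_1,\dots,e_s$. The set
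\[
E=\{D_\zeta HBy:\ \zeta\in\{\pm1\}^N,\ y\in\mathcal N\}
\]
consists of at most $p$ unit vectors. Put $Q=PB$. For every value of $\xi$ and every $y\in\mathcal N$, the vector $Qy=A(D_\xi HBy)$ belongs to $AE$. So with probability at least $1-\eta$, the matrix $Q$ nearly preserves the norms on $\mathcal N$. Its operator norm is at most twice its maximum on the net, and is then at most $3$.

\subsection{Embeddings into $\ell_1$}

On this event, $\|Qy\|_1\le3\|y\|_2$ for all $y$ and $\sum_{i,j}|Q_{ij}|\ge s/2$. Let $Q_i$ denote the rows of $Q$. Averaging the first inequality over a standard Gaussian vector $y$ gives
\[
\sum_i\|Q_i\|_2\le3\sqrt{\pi/2}\,\sqrt s\le4\sqrt s .
\]
By duality, $\|Q^*\zeta\|_2\le3$ for every sign vector $\zeta$. Averaging the square over $\zeta$ gives $\|Q\|_F\le3$.

By the Cauchy-Schwarz inequality, the rows with at most $s/256$ nonzero entries contribute at most $\frac{\sqrt s}{16}\cdot4\sqrt s=s/4$ to $\sum_{i,j}|Q_{ij}|$. If there are $h$ other rows, they contribute at most $\sqrt{hs}\,\|Q\|_F\le3\sqrt{hs}$. Therefore $h\ge s/144$.

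The cosets are disjoint, so each row of $\sigma$ has at least as many nonzero entries as the same row of $Q$. We can thus take $k=\lceil s/256\rceil$.

\subsection{Embeddings into $\ell_2$}

Now the event
\[
\|Q\|_{2\to2}\le3\qquad\text{and}\qquad\|Qe_j\|_2^2\ge\tfrac12\ \text{ for all }j
\]
fails with probability at most $\eta$. Write $\sqrt\eta=e^{-\ell}$, so that $\ell=\frac c2\log p$. By Markov's inequality, with probability at least $1-\sqrt\eta$ the weights $\sigma$ are such that the conditional failure probability is at most $e^{-\ell}$. Fix such weights. The entries of $Q$ are then independent centered Gaussians with some variances $u_{ij}$. For large $N$ these satisfy three bounds.
\begin{itemize}
\item Each $u_{ij}$ is at most $9/\ell$. Indeed, $\PP(|Q_{ij}|>3)\le e^{-\ell}$, while a standard Gaussian exceeds $\sqrt\ell$ in absolute value with probability greater than $e^{-\ell}$.
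\item Each column sum is at least $\frac14$, because $\frac12\le\PP(\|Qe_j\|_2^2\ge\frac12)\le2\sum_iu_{ij}$.
\item Each row sum $r=\sum_ju_{ij}$ is at most $18$. The variable $\|Q_i\|_2^2$ has mean $r$ and variance $2\sum_ju_{ij}^2\le18r/\ell$. If $r>18$, Chebyshev's inequality would give $\PP(\|Q_i\|_2^2\le9)\le72/(\ell r)<\frac12$, a contradiction.
\end{itemize}
The total variance is at least $s/4$. The rows with at most $s\ell/(72m)$ positive variances carry at most $s/8$ of it, so there are at least $s/144$ other rows. A positive $u_{ij}$ requires a positive weight in row $i$ and coset $j$. Hence we can take
\[
k=\Big\lceil\min\Big\{\frac s{144},\ \frac{s\ell}{72m}\Big\}\Big\rceil=N^{\mu-o(1)} .
\]

\subsection{Attaining the Bound}

Let $\eta=p^{-c}$. By \cite{rv}, there is a sampling matrix $R$ with $n\asymp(\log p)(\log N)^4$ rows such that $RH$ preserves the squared norms of all $\lceil40\log(16p/\eta)\rceil$-sparse vectors up to a factor $1\pm\epsilon/12$. Fix it. By \cite[Theorem 3.1]{kw}, $RHD_\xi$ is a $(p,\epsilon/3,\eta/4)$-JLE into $\ell_2$. Composing it with a suitably scaled Gaussian matrix with $m\asymp\log p$ rows gives a $(p,\epsilon,\eta)$-JLE into either norm \cite[Lemma 3.1 and Section 5]{bk}. This map has the form \eqref{eq:class}, and \eqref{eq:upper} applies to it. \qed

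\begin{rem}
Fixing $R$ matters for such small $\eta$, although \cite[Theorem 3.3]{bk} is stated for random $R$. A random $R$ misses $V^\perp$ with probability $(1-1/s)^n=\exp(-\cO((\log N)^4))$, which is much larger than $p^{-c}$. It then annihilates a vector of $HD_\xi E$.
\end{rem}

\section{Lower Bounds for Sampling and for Random Signs}\label{sec:further}

We return to the map \eqref{eq:A}. For regular $R$, let $J\in\R^{N\times m}$ be the inclusion of the first $m$ coordinates that are sampled exactly once. Then
\begin{equation}\label{eq:restrict}
A\,D_\xi HJ=G',
\end{equation}
where $G'$ is $\sqrt{N/n}$ times an $m\times m$ submatrix of $G$.

\subsection{Sampling the Output}

A program might avoid drawing $G$ at all. It could inspect the batch and then generate an output with the right distribution. For $d>\mu$, the next result and \eqref{eq:rho} show that this does not lower the exponent.

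\begin{prop}
Let $G$ be Gaussian, fix $\xi$ and a regular $R$, and let $p'>m$. Consider a program that receives $X$ and a finite vector $\theta$ of independent uniform numbers in $(0,1)$, and always makes at most $t$ computation steps. Suppose that for every $X$, the law of its output has total variation distance less than $1$ from the law of $AX$. Then $t\ge\frac14\rho(m,m,p'-m)$.
\end{prop}

\begin{proof}
Run the program on $X=D_\xi HJY$, where $Y=(Y_1,Y_2)\in\R^{m\times p'}$ and $Y_1$ is square and invertible. Split the output as $(F_1,F_2)$ in the same way. By \eqref{eq:restrict}, the law of $AX$ is concentrated on the set where
\begin{equation}\label{eq:graph}
F_2=F_1Y_1^{-1}Y_2,
\end{equation}
and its first block has a density.

Each path of the program defines an analytic map on an open set of pairs $(\theta,Y)$. For fixed $Y$, Sard's theorem shows that the critical values of $\theta\mapsto F_1$, over all paths, form a null set. The two laws are not mutually singular. So with positive probability over $\theta$, both \eqref{eq:graph} holds and $\partial_\theta F_1$ is surjective. By Fubini's theorem, this happens for one path on a set of pairs $(\theta,Y)$ of positive measure. Near a density point in that set, \eqref{eq:graph} holds identically for the maps of this path.

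At that point, differentiate \eqref{eq:graph} in a direction $\dot\theta$ and in a direction $\dot Y$ of $Y_2$:
\[
\partial_\theta F_1[\dot\theta]\,Y_1^{-1}\dot Y=\partial_\theta\partial_{Y_2}F_2[\dot\theta,\dot Y]-\partial_\theta\partial_{Y_2}F_1[\dot\theta,\dot Y]\,Y_1^{-1}Y_2 .
\]
The inputs of the program are linear in $(\theta,Y)$. By the chain rule and induction, the mixed derivative of every computed value is a linear combination of the $4t$ forms $\partial_\theta u[\dot\theta]\cdot\partial_{Y_2}u'[\dot Y]$, where $u,u'$ range over the arguments of a common step. So is every entry of the left side.

The map $\dot\theta\mapsto Z=\partial_\theta F_1[\dot\theta]Y_1^{-1}$ is onto $\R^{m\times m}$. Substituting a linear right inverse gives $Z\dot Y=\sum_{l\le4t}\phi_l(Z)\chi_l(\dot Y)C_l$ with linear forms $\phi_l,\chi_l$ and fixed matrices $C_l$. Hence $\rho(m,m,p'-m)\le4t$.
\end{proof}

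\subsection{From Random Signs to All Binary Matrices}

For signs and $\delta<\frac13$, we cannot exclude the exponents between $1-2\delta$ and $d^*(\delta)$. We can show that the randomness of $G$ gives no advantage there. The proof combines random self-reduction \cite{blr} with amplification by independent blocks, as used for matrix multiplication over finite fields in \cite{hs}.

\begin{prop}
Let $G$ consist of scaled uniform signs, and suppose $\PP(T(A,p')\le t)\ge\frac12$. Then every $Z\in\{0,1\}^{m\times m}$ satisfies $L(Z,p')=\cO\big((t+p'N\log N)(\log N)^2\big)$.
\end{prop}

\begin{proof}
Put $t'=t+Cp'N\log N$ for a large constant $C$, and call a matrix \emph{easy} if $L(\cdot,p')\le t'$. Since $R$ is regular with probability $1-o(1)$, \eqref{eq:restrict} shows that a uniform $m\times m$ sign matrix is easy with probability at least $1/e$ for large $N$.

Let $h=\lceil\log_2(4m^2)\rceil$. Take $8h$ disjoint blocks of $\lfloor m/(8h)\rfloor$ rows. They are independent, and all are easy if the whole matrix is. So one uniform block is easy with probability at least $e^{-1/(8h)}\ge1-\frac1{8h}$.

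Let $Z_0$ be a block of zeros and ones of this shape. Draw a block $W$ with independent uniform entries in $\{0,\dots,2^h-1\}$, and let $W'=W+Z_0\bmod2^h$. Then $W'$ is also uniform, and $W'-W=Z_0$ with probability at least $1-m^22^{-h}\ge\frac34$. Let $S_j$ and $S_j'$ be the $j$-th binary digits of $W$ and $W'$, with $0$ replaced by $-1$. Each is a uniform sign block, so all $2h$ of them are easy with probability at least $\frac34$. For an outcome in both events,
\[
Z_0=\sum_{j=0}^{h-1}2^{j-1}(S_j'-S_j),
\]
and thus $L(Z_0,p')=\cO(ht')$. Finally, $Z$ is covered by $\cO(h)$ such blocks.
\end{proof}

If the sign version ran in time $\cO(p'N\log m)$ with probability $\frac12$ for some $d<d^*(\delta)$, every binary $m\times m$ matrix would therefore have circuits for $p'$ points that are polynomially smaller than $\rho(m,m,p')$.

\section{Discussion}\label{sec:discussion}

For a Gaussian dense stage, the use of fast matrix multiplication in \cite{bk} is optimal up to a factor $N^{o(1)}$. The relation also runs backwards: the identity $f(d^*/\mu)=(1+d^*)/\mu$ recovers the rectangular exponents from the optimal batch sizes. Theorem~\ref{thm:rank} likewise covers the variant without a Hadamard step, which is discussed in \cite{bk} for signs. A full Gaussian $m\times N$ matrix almost surely needs $\frac12\rho(m,N,p')$ operations.

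These are not lower bounds for all Johnson-Lindenstrauss embeddings. They depend on the independence of the entries. For example, the circulant map of \cite{dms} embeds into $\ell_1$ with $\cO(\epsilon^{-2}\log p)$ rows in time $\cO(N\log N)$ per point, provided $\epsilon\le(\log N)^{-5/2}$ and $\log p\lesssim\epsilon^2N/(\log N)^6$. By Theorem~\ref{thm:class}, no map of the form \eqref{eq:class} can match this for $\delta<\frac12$ on batches of size $N^d$ with $d<d^*(\delta)$.

Two questions remain. The first is whether random signs have the threshold $d^*(\delta)$ for $\delta<\frac13$. Our argument stops once there are more wirings than matrices, because each matrix could then have a wiring of its own. The second concerns approximate evaluation. An embedding tolerates a small error in each image $Ax$, and we do not know whether this allows smaller batches in a model that charges for branching.

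\end{document}
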